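# Tight Complexity of (Stochastic) Generalized-Smooth Optimization under the Generalized PŁ Condition, and One Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dimension-free cost of reducing the optimality gap from $\Delta$ to $\epsilon$ under affine gradient noise. The objective satisfies $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|^\alpha$ with $\alpha\in[0,1]$, and the global Polyak–Łojasiewicz (PŁ) inequality $\|\nabla F\|^\rho\ge2\mu(F-F^*)$ with $\rho\le2$. Such a function can be nonconstant only if $\rho\ge2-\alpha$ and a natural condition number is at least $1/4$. For $\rho>1$, once this condition number and $\Delta/\epsilon$ exceed a constant, we determine the minimax complexity up to factors depending only on $(\alpha,\rho)$.

The lower bound holds for all randomized algorithms, under an almost-sure noise bound, with exact function values and reusable samples. No smoothness bound is imposed on individual sample losses. Normalized SGD with exponent $\alpha$ and a batch size independent of $\epsilon$ attains the bound. For the remaining pair $\alpha=\rho=1$, the same formula is correct as $\epsilon\to0$ but false as $\Delta\to\infty$: with exact gradients, an extrapolation method needs only $o(\log\Delta)$ queries.

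## 1 Introduction

The curvature of many machine learning losses grows with the gradient norm. Generalized smoothness models this growth and motivates gradient normalization (Zhang et al., 2020; Chen et al., 2023). Yang et al. (2025) combine it with a generalized PŁ condition. They analyze gradient descent normalized by $\|\nabla F\|^\beta$ and suggest adapting $\beta$ to the PŁ exponent. For stochastic problems they propose IAN-SGD, which normalizes one sample gradient by an independent one. They close by asking whether momentum or variance reduction can improve the sample complexity.

Their results are upper bounds, and the lower bounds we know under PŁ conditions concern standard smoothness. Two questions therefore remain.

- *Q1: What is the complexity of generalized-smooth, generalized-PŁ optimization, and which normalization exponent attains it?*
- *Q2: Can independent sampling with a constant batch be optimal on this class, or do almost-sure noise bounds, momentum or sample reuse allow a faster method?*

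### 1.1 Our Contributions

Let $\ell(x)=L_0+L_1x^\alpha$ and $g(s)=(2\mu s)^{1/\rho}$, and let the noise have size at most $\tau_1\|\nabla F\|+\tau_2$. Both answers are expressed through

$$I=\int_\epsilon^\Delta\frac{\ell(g(s))}{g(s)^2}\Big(1+\tau_1^2+\frac{\tau_2^2}{g(s)^2}\Big)\,ds. \tag{1}$$

We first show that IAN-SGD with $\beta=\alpha$, run in stages with two samples per iteration, needs $O(I)$ samples for each fixed $\tau_1<1$ under the almost-sure noise bound. A mini-batch variant needs $O(I)$ samples for every $\tau_1$ under a variance bound alone (Theorem 1).

Our main result is a matching lower bound in high dimension (Theorem 2). It applies for $\rho>1$ when the condition number and $\Delta/\epsilon$ exceed a constant. It is jointly tight in $L_0,L_1,\mu,\tau_1,\tau_2,\Delta$ and $\epsilon$. In this range, $\beta=\alpha$ is optimal whatever $\rho$ is, and the two noise models have the same complexity. Momentum and variance reduction cannot help without further assumptions on the sample losses.

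Finally, we show that the restriction to $\rho>1$ is necessary. At $\alpha=\rho=1$, with exact gradients, an algorithm beats (1) by an unbounded factor as $\Delta\to\infty$ (Theorem 3).

## 2 Related Work

**Generalized smoothness.** Zhang et al. (2020) introduced the case $\alpha=1$, and Chen et al. (2023) and Li et al. (2023) extended it. Mei et al. (2021) analyzed normalized gradient descent under non-uniform smoothness and Łojasiewicz conditions. The noiseless part of our upper bound uses the standard descent argument of these works. Liang and Luo (2026) study the complexity of finding stationary points, and Rudomanov et al. (2026) that of convex problems. Crawshaw and Liu (2025) prove lower bounds for particular adaptive methods.

**Complexity under PŁ conditions.** For $L$-smooth functions, Fatkhullin et al. (2022) give rates for SGD, and Yue et al. (2023) prove the deterministic lower bound for $\rho=2$. The closest work is Masiha et al. (2026). They prove sharp lower bounds for $\rho<2$ on a sublevel set, because the global $L$-smooth class is degenerate, and a stochastic bound for global $\rho=2$. Ou and Wang (2026) treat heavy-tailed noise.

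| Work | Smoothness | PŁ condition | Noise | Bound |
|---|---|---|---|---|
| Yue et al. | standard | global, $\rho=2$ | none | tight |
| Masiha et al. | standard | sublevel, $1\le\rho<2$; global, $\rho=2$ | bounded variance | tight |
| Yang et al. | generalized | global | a.s. affine | upper |
| This work | generalized | global, $1<\rho\le2$ | a.s. affine or affine variance | tight |

**Techniques.** We build on the randomly rotated chains of Carmon et al. (2020) and Arjevani et al. (2023), and on the geometric weights of Yue et al. (2023). We recall, but have not consulted, a 2026 preprint proving a bounded-noise lower bound for stationary points of $L$-smooth functions. We claim no priority for the use of bounded noise as such.

Normalization by an independent sample goes back to Andradóttir (1996). Our mini-batch analysis uses a case split in the style of Koloskova et al. (2023). The energy argument for Theorem 3 is inspired by selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

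## 3 Notations

The objective is $F=\mathbb Ef_\xi$ on $\mathbf R^d$, with infimum $F^*$. Norms are Euclidean or operator norms. Define

$$\kappa(s)=\frac{s\,\ell(g(s))}{g(s)^2},\qquad \kappa_*=\inf_{s>0}\kappa(s),\qquad \nu(s)=1+\tau_1^2+\frac{\tau_2^2}{g(s)^2}.$$

Thus $\kappa(s)$ is the condition number at gap $s$, and $I=\int_\epsilon^\Delta\kappa(s)\nu(s)\,ds/s$. We often use that $\ell(x)$ and $x/\ell(x)$ are nondecreasing. The letters $c,C$ denote positive constants that may change between lines, and $\lesssim,\asymp$ hide such constants.

## 4 Generalized-Smooth Optimization under the Generalized PŁ Condition

Algorithms start at $0$, where $F(0)-F^*\le\Delta$, and know the parameters below.

**Assumption 1 (Generalized-smooth).** $F$ is $C^2$ and bounded below, and $\|\nabla^2F(w)\|\le\ell(\|\nabla F(w)\|)$ for all $w$. Here $L_0,L_1>0$ and $\alpha\in[0,1]$.

**Assumption 2 (Generalized PŁ).** For all $w$, $\|\nabla F(w)\|\ge g(F(w)-F^*)$. Here $\mu>0$ and $0<\rho\le2$.

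**Assumption 3 (Affine variance).** $\mathbb E\nabla f_\xi=\nabla F$ and $\mathbb E\|\nabla f_\xi-\nabla F\|^2\le(\tau_1\|\nabla F\|+\tau_2)^2$, where $\tau_1,\tau_2\ge0$.

**Assumption 4 (Almost-sure affine noise).** $\|\nabla f_\xi-\nabla F\|\le\tau_1\|\nabla F\|+\tau_2$ almost surely.

The next two statements are proved in Appendix A. The first is standard.

**Lemma 1.** Under Assumption 1, if $M>0$, $\|\nabla F(w)\|\le M$ and $\|x\|\le M/(2\ell(M))$, then

$$F(w+x)\le F(w)+\langle\nabla F(w),x\rangle+\ell(M)\|x\|^2.$$

In particular, $F(w)-F^*\ge H^2/(4\ell(H))$ for $H=\|\nabla F(w)\|$.

**Proposition 1.** Let $F$ be nonconstant and satisfy Assumption 2.

1. If Assumption 1 holds, then $\kappa_*\ge1/4$ and $\rho\ge2-\alpha$.
2. If $\|\nabla F(w)-\nabla F(w')\|\le\ell(\|\nabla F(w')\|)\|w-w'\|$ for all $w,w'$, then $\rho=2$.

**Remark 1.** Yang et al. (2025) state generalized smoothness in the form of part 2. For $C^2$ functions it implies Assumption 1. We use the weaker Hessian form because it leaves room for $\rho<2$.

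## 5 Normalized SGD with Exponent $\alpha$

A *stage* takes a starting point, levels $S\ge s>0$, and a parameter $\delta\in(0,1/20]$. For batch size $B$, set

$$G=g(s),\quad \sigma^2=\frac{2\tau_2^2}{B},\quad \gamma=\frac{\delta}{100(1+\sigma^2/G^2)},\quad \lambda(x)=\max\{\ell(G),L_1(100\gamma x)^\alpha\}.$$

The stage iterates

$$w_{t+1}=w_t-\gamma\,v_t/\lambda(\hat H_t) \tag{2}$$

in one of two versions.

- **Independent version.** Take $B=1$, $v_t=\nabla f_\xi(w_t)$ and $\hat H_t=(\|\nabla f_{\xi'}(w_t)\|+\tau_2)/(1-\tau_1)$, with $\xi,\xi'$ independent. This is IAN-SGD with $\beta=\alpha$ and a different choice of its constants. Put $c_0=(1-\tau_1)/5$.
- **Mini-batch version.** Take $B=\lceil800(1+\tau_1^2)\rceil$. Let $v_t$ be the average of $B$ sample gradients, and let $\hat H_t=\|v_t\|$. Put $c_0=1/5$.

It returns $w_t$ with $t$ uniform in $\{0,\dots,n-1\}$, where

$$n=\Big\lceil\frac1{\delta\gamma}\Big(\kappa(s)+\int_s^S\kappa(r)\frac{dr}r\Big)\Big\rceil.$$

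The full method runs $J$ stages in sequence. Here $J\ge1$ is the least integer such that $g(2^{J-1}\epsilon)\ge\sigma$ or $2^{J-1}\epsilon\ge\Delta/2$. Put $s_0=\Delta$ and $s_j=2^{J-j}\epsilon$ for $j\ge1$. Stage $j$ uses $(S,s)=(s_{j-1},s_j)$, with $\delta_1=c_0/80$ and $\delta_j=c_0/(80(J-j+1)^2)$ for $j\ge2$.

**Theorem 1 (Upper bound).** Let Assumptions 1–3 hold, with $\kappa_*\ge1/4$ and $\Delta\ge2\epsilon$. The mini-batch version uses at most $CI$ samples and returns $\hat w$ with $F(\hat w)-F^*\le\epsilon$ with probability at least $3/4$. If Assumption 4 also holds and $\tau_1<1$, the independent version does so with at most $C(1-\tau_1)^{-2}I$ samples. The constant $C$ is absolute.

The proof is in Appendix B.

## 6 A Matching Lower Bound

A *query* is a pair $(w,\xi)$. It returns $\nabla f_\xi(w)$, $f_\xi(w)$ and the exact value $F(w)$. Our instances are finite sums, and the algorithm may choose $\xi$. This includes both drawing fresh samples and reusing old ones. Query points and memory are unrestricted.

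**Theorem 2 (Lower bound).** Let $\alpha\in[0,1]$ and $2-\alpha\le\rho\le2$. There are $c,C_0>0$, depending only on $(\alpha,\rho)$, with the following property. Suppose $\kappa_*\ge C_0$ and $\Delta\ge C_0\epsilon$. If $\rho=1$, suppose also that $\epsilon\log(\Delta/\epsilon)\le L_0/(\mu L_1)$.

Then for all $\tau_1,\tau_2\ge0$ and every randomized algorithm making at most $cI$ queries, there is an instance, in sufficiently high dimension, that satisfies Assumptions 1–4 and $F(0)-F^*\le\Delta$, and on which the output obeys

$$\Pr\big(F(\hat w)-F^*>\epsilon\big)\ge3/4.$$

By Proposition 1, the hypothesis on $\kappa_*$ is necessary up to the value of the constant. Evaluating (1) shows that the minimax complexity in this range has order

$$(1+\tau_1^2)\left[\frac{L_0\,\epsilon^{1-\frac2\rho}}{\mu^{2/\rho}}+\frac{L_1\,\Delta^{1-\frac{2-\alpha}\rho}}{\mu^{(2-\alpha)/\rho}}\right]+\tau_2^2\left[\frac{L_0\,\epsilon^{1-\frac4\rho}}{\mu^{4/\rho}}+\frac{L_1\,\epsilon^{1-\frac{4-\alpha}\rho}}{\mu^{(4-\alpha)/\rho}}\right],$$

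where a zeroth power of $\epsilon$ or $\Delta$ is read as $\log(\Delta/\epsilon)$.

**Remark 2.** For $(L_0,L_1)$-smooth PŁ functions with exact gradients, the complexity is

$$\Theta\Big(\frac{L_0}\mu\log\frac\Delta\epsilon+L_1\sqrt{\Delta/\mu}\Big).$$

An initial phase of length polynomial in $\Delta$ is therefore unavoidable. For $\rho<2$, no choice of $\beta$ makes the total worst-case cost logarithmic in $1/\epsilon$. The logarithmic count in Theorem 1 of Yang et al. (2025) covers only the iterations after an initial phase.

### 6.1 Proof outline and novelty

The oracle of Arjevani et al. (2023) hides each direction behind rare, very large gradients, which Assumption 4 forbids. We instead spread each link of a chain over $m$ hidden directions. A sample reveals one of them, at a noise level of order $\sqrt m$ times the signal. The next link opens only after a quarter of them are found. Appendix C builds such a chain with a global PŁ inequality.

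We then compose the chain with a scalar profile. This makes the function hard at a prescribed gap while keeping Assumptions 1 and 2 valid at every other gap. A nonlinear profile would leak the hidden directions through the sample gradients, and Appendix D removes this leak exactly. Appendix E chooses the profiles.

## 7 The Exceptional Geometry $\alpha=\rho=1$

Here $I\ge\frac{L_1}{2\mu}\log(\Delta/\epsilon)$, which reflects the linear convergence of normalized gradient descent. This rate can be beaten.

**Theorem 3.** Let $\alpha=\rho=1$ and $\tau_1=\tau_2=0$, and fix $L_0,L_1,\mu,\epsilon$. There is an algorithm that finds an $\epsilon$-optimal point of every $F$ satisfying Assumptions 1–2 and $F(0)-F^*\le\Delta$, in any dimension, with

$$O\big(\log\Delta\,/\,(\log\log\Delta)^{1/3}\big)$$

gradient queries as $\Delta\to\infty$.

In this geometry normalized steps have constant length, and $\log(L_0/L_1+\|\nabla F\|)$ is Lipschitz. A path of bounded speed cannot turn substantially at every scale, so at many scales its continuation can be guessed and skipped. Appendix F gives the proof.

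## 8 Conclusion

For $\rho>1$ and sufficiently large $\kappa_*$ and $\Delta/\epsilon$, the integral (1) is the dimension-free complexity of the class, and normalization with exponent $\alpha$ attains it. We have not determined the exact dependence on $\Delta$ at $\alpha=\rho=1$. The complexity in fixed dimension, and under smoothness bounds on individual sample losses, is also outside our results.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Lemma 1.** While $\|\nabla F\|\le2M$, the Hessian norm is at most $\ell(2M)\le2\ell(M)$. Since $2\ell(M)\|x\|\le M$, the gradient norm cannot exceed $2M$ on the segment from $w$ to $w+x$. Taylor's theorem gives the first claim. For the second, take $M=H$ and $x=-\nabla F(w)/(2\ell(H))$. ∎

**Proposition 1.** Follow the unit-speed ascent curve $\dot w=\nabla F/\|\nabla F\|$ from a point with positive gap. Its gap $s(t)$ satisfies $s'\ge g(s)$. Hence the curve exists for all $t\ge0$ and $s(t)\to\infty$. By continuity, every positive gap is attained somewhere.

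For part 1, at a point with gap $s$, Lemma 1 and Assumption 2 give $s\ge g(s)^2/(4\ell(g(s)))$. That is, $\kappa(s)\ge1/4$. If $\rho<2-\alpha$, then $\kappa(s)\to0$ as $s\to\infty$, a contradiction.

For part 2, fixing $w'$ shows that $F$ grows at most quadratically, so $s(t)=O(t^2)$. If $\rho<2$, the inequality $s'\ge(2\mu s)^{1/\rho}$ forces $s(t)/t^2\to\infty$, again a contradiction. ∎

## Appendix B: Proof of Theorem 1

**Lemma 2.** Let $w^+$ be one step of (2) from $w$, and let $H=\|\nabla F(w)\|$. Then

$$\mathbb E[F(w^+)-F(w)]\le\begin{cases}-c_0\gamma H^2/\ell(H),&H\ge G,\\ 5\delta\gamma G^2/\ell(G),&H<G.\end{cases}$$

*Proof.* Write $\lambda=\lambda(\hat H)$ and $h=\max\{G,100\gamma\hat H\}$. Then $\ell(h)/2\le\lambda\le\ell(h)$ and $\gamma\sigma^2\le\delta G^2/100$.

In the independent version, Assumption 4 gives $\hat H\ge\max\{H,\tau_2\}$. So in both versions $\|v\|\le3\hat H$, and the step has length at most $0.06\,h/\ell(h)$. Lemma 1 with $M=\max\{h,H\}$ gives

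$$F(w^+)-F(w)\le\frac\gamma\lambda\Big(-\langle\nabla F,v\rangle+2\gamma\max\{1,H/h\}\|v\|^2\Big). \tag{3}$$

*Independent version.* We have $\gamma\max\{1,H/h\}\le1/100$ and $\mathbb E\|v\|^2\le3H^2+\sigma^2$. Given $\xi'$, the expectation of (3) is at most

$$\frac\gamma\lambda\big(-0.94H^2+0.02\,\delta G\max\{G,H\}\big).$$

If $H<G$, use $\lambda\ge\ell(G)$. If $H\ge G$, use $\hat H\le(2H+2\tau_2)/(1-\tau_1)$ and $100\gamma\tau_2\le G/2$. These give $h\le3H/(1-\tau_1)$, hence $\lambda\le3\ell(H)/(1-\tau_1)$, and the claim follows.

*Mini-batch version.* The error $e=v-\nabla F$ satisfies $\mathbb E\|e\|^2\le H^2/400+\sigma^2$.

Suppose first that $200\gamma H\le G$, which includes the case $H<G$. Then $\lambda=\ell(G)$ unless $\|v\|>G/(100\gamma)\ge2H$. On that event $\|v\|\le2\|e\|$, so $\|v\|\le400\gamma\|e\|^2/G$. Therefore

$$\big\|\mathbb E[\ell(G)v/\lambda]-\nabla F\big\|\le H/200+4\delta G.$$

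Since $\gamma\max\{1,H/G\}\le1/200$, the expectation of (3) is at most

$$\frac\gamma{\ell(G)}\big(-0.98H^2+5\delta G\max\{G,H\}\big).$$

This implies both claims.

Now suppose $200\gamma H>G$. Then $\sigma^2\le4\delta^2H^2$, so $\mathbb E\|e\|^2\le H^2/80$. The last term in the bracket of (3) is at most $\|v\|\max\{\|v\|,H\}/50$.

The event $\|e\|\le H/2$ has probability at least $0.95$. On it $\lambda\le1.5\lambda(H)$, and (3) is at most $-0.3\gamma H^2/\lambda(H)$. Off it, $\|v\|/\lambda\le3\|e\|/\lambda(H)$, because $\lambda(x)$ and $x/\lambda(x)$ are nondecreasing. There (3) is at most $6.2\gamma\|e\|^2/\lambda(H)$. The expectation is thus at most $-0.2\gamma H^2/\lambda(H)$, and $\lambda(H)\le\ell(H)$. ∎

**One stage.** Define $P$ by $P(0)=0$ and $P'(r)=\ell(g(\bar r))/g(\bar r)^2$, where $\bar r=\max\{r,s\}$. This function is concave, and $P(S)=\kappa(s)+\int_s^S\kappa(r)\,dr/r$.

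Consider a point with gap $r$. If $H\ge G$, then $H\ge g(\bar r)$, so $P'(r)H^2/\ell(H)\ge1$. If $H<G$, then $r<s$ and $P'(r)=\ell(G)/G^2$. By concavity and Lemma 2, the gaps $r_t$ satisfy

$$\mathbb EP(r_{t+1})\le\mathbb EP(r_t)-c_0\gamma\Pr(\|\nabla F(w_t)\|\ge G)+5\delta\gamma.$$

Suppose $r_0\le S$ and sum over $t<n$. With probability at least $1-6\delta/c_0$, the returned point has gradient norm below $G$, and hence gap below $s$. Over all stages, the failure probability is at most $6(1+\pi^2/6)/80<1/4$.

**Cost.** The hypothesis $\kappa_*\ge1/4$ forces $\rho\ge1$. So $\kappa$ and $\nu$ vary by an absolute constant factor on any interval $[s,2s]$. In particular, $\kappa(s)\nu(s)\lesssim I$ for $s\in[\epsilon,\Delta]$.

A stage uses $O(\delta^{-2}(B+\tau_2^2/G^2)P(S))$ samples. In stage 1, either $\tau_2^2/G^2\le B$ or $s_1\ge\Delta/2$. In both cases the cost is $O(c_0^{-2}I)$.

For $j\ge2$ we have $g(s_j)<\sigma$, so the cost is $O(\delta_j^{-2}\tau_2^2\kappa(s_j)/g(s_j)^2)$. The function $\kappa(s)/g(s)^2$ is a sum of powers with exponents at most $-1/2$. These stages therefore cost at most

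$$Cc_0^{-2}\kappa(\epsilon)\nu(\epsilon)\sum_{i\ge0}(i+1)^42^{-i/2}\lesssim c_0^{-2}I.\qquad∎$$

## Appendix C: The Block Chain

Constants in Appendices C and D are absolute. Fix two nondecreasing $C^\infty$ functions:

- $\varphi$, with $\varphi=0$ on $(-\infty,1/4]$ and $\varphi=1$ on $[1/2,\infty)$;
- $b$, with $b'\le1$, $b=0$ on $(-\infty,-2]$, $b(y)=y+3/2$ on $[-1,2]$, and $b=4$ on $[3,\infty)$.

Take weights $a_1\ge\dots\ge a_T>0$ and an integer $m\ge1$. Let $U$ have orthonormal columns $u_{j,i}\in\mathbf R^d$, for $j\le T$ and $i\le m$. Put $A=\sum_ja_j^2$ and $R=C_1\sqrt A$, with $C_1\ge2$ chosen below. Define

$$y_{j,i}=\frac{\sqrt m}{a_j}\langle u_{j,i},w\rangle,\qquad z_0=1,\qquad z_j=\varphi\Big(\frac1m\sum_i\varphi(y_{j,i})\Big),$$

$$W=\sum_ja_j^2z_{j-1}\frac1m\sum_ib(y_{j,i}),\qquad \chi=1-\varphi\Big(\frac{\|w\|}{4R}\Big),\qquad \Phi=\frac{\|w\|^2}2+2A-\chi W.$$

Let $j_*(w)$ be the first index with $z_j<1$, or $T+1$ if there is none.

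**Lemma 3.** The function $\Phi$ is smooth and has the following properties.

1. $\Phi\ge0$, it has exactly one zero, and $\Phi(0)\le2A$. Also $\|\nabla^2\Phi\|\le C$ and $\|\nabla\Phi\|^2\le C\Phi$.
2. $\Phi\le C\|\nabla\Phi\|^2+C\sum_{j>j_*}a_j^2$. If $j_*\le T$, then $\|\nabla\Phi\|\ge ca_{j_*}$.
3. If $z_J=\dots=z_T=0$, or if $\|w\|\ge2R$, then $\Phi\ge2\sum_{j>J}a_j^2$.

*Proof.* Let $V(y,z)=y^2/2+2-zb(y)$, and let $w_\perp$ be the part of $w$ orthogonal to the columns of $U$. Since $W\ge0$,

$$\Phi\ge\frac{\|w_\perp\|^2}2+\sum_j\frac{a_j^2}m\sum_iV(y_{j,i},z_{j-1}), \tag{4}$$

with equality for $\|w\|\le R$.

The derivative $y-b'(y)$ of $V(\cdot,1)$ has the sign of $y-1$ and magnitude at least $|y-1|/2$. As $V(1,1)=0$, we get $V(y,1)\asymp(y-1)^2$. Moreover $V(y,z)\ge V(y,1)$ and $V(y,0)\ge2$. This proves part 3, the case $\|w\|\ge2R$ being immediate from $\chi=0$. It also shows that the only zero of $\Phi$ is the point with $w_\perp=0$ and all $y_{j,i}=1$.

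The $j$th term of $W$ involves only blocks $j-1$ and $j$. Its gradient has norm $O(a_j)$ and its Hessian has norm $O(1)$. Each block occurs in at most two terms, and $W\le4A$. Thus $\|\nabla(\chi W)\|\le C\sqrt A$ and $\|\nabla^2(\chi W)\|\le C$, uniformly in $C_1\ge2$. A nonnegative function with bounded Hessian satisfies $\|\nabla\Phi\|^2\le C\Phi$, which completes part 1.

Choose $C_1$ so large that $\|\nabla\Phi\|\ge\|w\|/2$ for $\|w\|\ge R$. There $\|\nabla\Phi\|\ge a_1$ and $\Phi\le\|w\|^2$, so part 2 holds.

For $\|w\|\le R$, the gradient has component $w_\perp$ orthogonal to $U$, and

$$\langle\nabla\Phi,u_{j,i}\rangle=\frac{a_j}{\sqrt m}\big(y_{j,i}-z_{j-1}b'(y_{j,i})-q_j\varphi'(y_{j,i})\big),\qquad 0\le q_j\le C,$$

where $q_j$ comes from the next block.

If $j\le j_*$, then $z_{j-1}=1$. Since $\varphi'\ge0$ is supported below $1$, the bracket has magnitude at least $|y_{j,i}-1|/2$. The corresponding terms of (4) thus sum to at most $C\|\nabla\Phi\|^2$. If $j>j_*$, the bracket has magnitude at least $|y_{j,i}|-C$, while $V\le y_{j,i}^2/2+2$. This gives the first claim of part 2.

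Finally, $z_{j_*}<1$ implies that at least half of the $y_{j_*,i}$ are below $1/2$. Hence $\|\nabla\Phi\|^2\ge a_{j_*}^2/32$. ∎

## Appendix D: Sample Losses and Hardness

Let $\Psi$ be continuous on $[0,\infty)$ with $\Psi(0)=0$, and smooth on $(0,\infty)$ with $\Psi'>0$. For $0<\vartheta\le1/4$ and $\xi\in\{1,\dots,m\}$, define

$$\pi_j=z_{j-1}\prod_{k=j}^T(1-z_k),\qquad E_\xi=\chi\sum_ja_j^2\pi_j\,\vartheta\,b(y_{j,\xi}/\vartheta),\qquad \bar E=\frac1m\sum_\xi E_\xi,$$

$$\tilde\Phi=\Phi+\bar E,\qquad f_\xi=\Psi(\tilde\Phi)-\Psi'(\tilde\Phi)E_\xi,\qquad F=\frac1m\sum_\xi f_\xi.$$

Let $Z$ be the closure of $\{\chi>0,\ j_*\le T\}$. Outside $Z$, which includes a neighborhood of the zero of $\Phi$, all $E_\xi$ vanish and $f_\xi=F=\Psi(\Phi)$.

**Lemma 4.** If $\vartheta$ is small enough, independently of $d$ and $U$, then wherever $\Phi>0$,

$$\tfrac12\Psi(\Phi)\le F\le2\Psi(\Phi),\qquad \|\nabla F\|\ge\tfrac12\Psi'(\Phi)\|\nabla\Phi\|,\qquad \|\nabla^2F\|\le C\big(\Psi'(\Phi)+\Phi|\Psi''(\Phi)|\big),$$

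$$\|\nabla f_\xi-\nabla F\|\le C\sqrt m\,\Psi'(\Phi)\min\{a_1,\|\nabla\Phi\|\}\,\mathbf 1_Z.$$

For $m=1$ the noise is zero.

*Proof.* Outside $Z$, use the chain rule and Lemma 3. On $Z$ we have $\|w\|\le2R$ and $\|\nabla\Phi\|\ge ca_T$, so $\Phi$ stays in a compact subset of $(0,\infty)$. All our functions depend on $w$ only through $\|w\|^2$ and $U^\top w$. The terms $O(\cdot)$ below may therefore depend on $m$, the weights and $\Psi$, but not on $d$, $U$ or $\vartheta$.

Telescoping gives $\sum_j\pi_j\le1$. If $\pi_j>0$, then $j\ge j_*$, so $a_j\le C\|\nabla\Phi\|$. Put $a=\min\{a_1,\|\nabla\Phi\|\}$. Direct differentiation gives

$$E_\xi\le C\vartheta a^2,\quad \|\nabla E_\xi\|\le C\sqrt m\,a+O(\vartheta),\quad \|\nabla\bar E\|\le Ca+O(\vartheta),\quad \|\nabla^2\bar E\|\le C/\vartheta+O(1).$$

Now $F=\Psi(\tilde\Phi)-\Psi'(\tilde\Phi)\bar E=\Psi(\Phi)+O(\vartheta)$, and

$$\nabla F=\Psi'(\tilde\Phi)\nabla\Phi-\Psi''(\tilde\Phi)\bar E\,\nabla\tilde\Phi=\Psi'(\Phi)\nabla\Phi+O(\vartheta).$$

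Differentiating the exact expression once more,

$$\|\nabla^2F\|\le C\Psi'(\Phi)+|\Psi''(\Phi)|\big((\|\nabla\Phi\|+\|\nabla\bar E\|)^2+\bar E\|\nabla^2\bar E\|\big)+O(\vartheta).$$

The bracket is at most $C\Phi+O(\vartheta)$. Also, $f_\xi-F=-\Psi'(\tilde\Phi)(E_\xi-\bar E)$ has gradient norm at most $C\sqrt m\,\Psi'(\Phi)a+O(\vartheta)$. Since $\Psi(\Phi)$, $\Psi'(\Phi)$ and $a$ are bounded below on $Z$, all $O(\vartheta)$ terms can be absorbed. ∎

**Lemma 5.** Let $J\le T$ and $Q\le m(J-1)/4$. For $d$ large enough and every randomized algorithm with $Q$ queries, there is a $U$ such that, with probability at least $3/4$,

$$F(\hat w)\ge\tfrac12\Psi\Big(2\sum_{j>J}a_j^2\Big).$$

*Proof.* Draw $U$ uniformly, and condition on the algorithm's randomness.

*A simulated run.* Keep a current block $j_0$, initially $1$. At a query $(w_t,\xi_t)$, disclose $U^\top w_t$ and reveal the column $u_{j_0,\xi_t}$. Once more than $m/4$ columns of the current block are revealed, reveal the whole block and increase $j_0$. Thus $j_0\le J$ throughout.

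The disclosed data determine all function values. They also determine the chain-rule coefficients that express $\nabla f_{\xi_t}(w_t)$ as a combination of $w_t$ and the columns of $U$. Answer with this combination, omitting the unrevealed columns. Treat $\hat w$ as $w_{Q+1}$.

*Unrevealed coordinates are small.* Let $S_t$ be the span of the query points and the columns revealed before query $t$. Let $e_t$ be the unit vector along the component of $w_t$ orthogonal to $S_t$, or zero if that component vanishes.

Replacing $U$ by $OU$, for an orthogonal $O$ that fixes $S_t$ pointwise, leaves the history unchanged. So the conditional law of $U$ is invariant under these maps. Averaging over an orthonormal basis of $S_t^\perp$ gives

$$\mathbb E\|U^\top e_t\|^2\le\frac{mT}{d-Q-mT}.$$

Fix $\eta\in(0,1/2]$. For large $d$, Markov's inequality gives $\sum_t\|U^\top e_t\|^2\le\eta^2$ with probability at least $3/4$.

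On this event, write $w_t$ as a vector $e\in\mathrm{span}(e_1,\dots,e_t)$ plus a combination of previously revealed columns. The nonzero $e_t$ are orthonormal, so $\|U^\top e\|\le\eta\|e\|$. The vectors $w_t$ and $e$ have the same component orthogonal to $U$, so $\|e\|\le2\|w_t\|$. Every column $u$ unrevealed before query $t$ therefore satisfies

$$|\langle u,w_t\rangle|=|\langle u,e\rangle|\le2\eta\|w_t\|.$$

Take $\eta\le\vartheta a_T/(4R\sqrt m)$. Then all unrevealed coordinates have $|y_{j,i}|\le\vartheta$ whenever $\|w_t\|\le2R$.

*The simulation is exact on this event.* If $\|w_t\|\ge2R$, the gradient is a multiple of $w_t$. Otherwise $z_{j_0}=\dots=z_T=0$, and so $\pi_j=z_{j-1}$ for $j\ge j_0$.

At an unrevealed coordinate, $\varphi'(y_{j,i})=0$ and $b'(y_{j,i})=b'(y_{j,i}/\vartheta)=1$. Holding $\|w\|^2$ fixed, we get

$$\frac{\partial\tilde\Phi}{\partial y_{j,i}}=\frac{\chi a_j^2}m(\pi_j-z_{j-1})=0,\qquad \frac{\partial E_\xi}{\partial y_{j,i}}=\chi a_j^2z_{j-1}\mathbf 1\{i=\xi\}.$$

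The second derivative vanishes for $j>j_0$. Thus the only new column in the true gradient is $u_{j_0,\xi_t}$, which the simulation reveals. The simulated and true runs coincide.

Apply Lemma 3(3) and Lemma 4 to $\hat w$. Averaging yields a fixed $U$ with the stated probability. ∎

## Appendix E: Proof of Theorem 2

Constants may now depend on $(\alpha,\rho)$. We use the losses $w\mapsto f_\xi(\theta w)$ for a scale $\theta>0$ and keep the names $f_\xi,F$. This multiplies gradients by $\theta$ and Hessians by $\theta^2$, and does not affect Lemma 5.

**Step 1: a criterion for $\rho>1$.** Let $p=\rho/(\rho-1)\ge2$. Let $\omega$ be smooth with $\omega'>0$ on $(0,\infty)$, and a multiple of $\sqrt t$ near $0$. Suppose

$$\omega'(\Phi)\|\nabla\Phi\|\ge1\quad\text{wherever }\Phi>0. \tag{5}$$

Put $k(t)=t\omega'(t)^2+\omega(t)(\omega'(t)+t|\omega''(t)|)$. For a level $s$, choose

$$\Psi=(q\omega)^p\ \text{ with }\ \Psi(2A)=s,\qquad \theta=\frac{4(2\mu)^{1/\rho}}{pq}.$$

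Then $\theta\Psi'=4g(\Psi)\omega'$ and $\theta^2(\Psi'+t|\Psi''|)\le16\,k\,g(\Psi)^2/\Psi$.

Lemma 4 gives $F^*=0$, $F(0)\le2s$, and $\|\nabla F\|\ge2g(\Psi(\Phi))\ge g(F)$. So Assumption 2 holds. If in addition

$$Ck(t)\le\kappa(\Psi(t))\quad\text{for all }t>0, \tag{6}$$

then $\|\nabla^2F\|\le\ell(g(\Psi(\Phi)))\le\ell(\|\nabla F\|)$.

Near the minimizer, $F$ is a multiple of $\Phi^{p/2}$. This is smooth for $p=2$, and is $C^2$ with vanishing Hessian at the minimizer for $p>2$. Assumption 1 extends to that point by continuity.

**Step 2: hardness at one level.** Take $T=K\ge8$ and all $a_j=1$. By Lemma 3(2), there is $C_2\ge2$ such that $\|\nabla\Phi\|\ge c$ when $1\le\Phi\le C_2K$, and $\|\nabla\Phi\|\ge c\sqrt\Phi$ otherwise. Hence (5) holds for

$$\omega(t)=C\Big(\sqrt t+\int_0^t\zeta\Big),\qquad \zeta(t)=\varphi(t/2)\Big(1-\varphi\Big(\frac t{4C_2K}\Big)\Big).$$

Note that $t|\zeta'(t)|\lesssim1$. There are three ranges.

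- For $t\le1/2$, we have $k\lesssim1$.
- For $1/2\le t\le2C_2K$, we have $\omega\asymp t$ and $k\lesssim t$.
- For $t\ge2C_2K$, we have $\omega\asymp\sqrt t+K$ and $k\lesssim1+K/\sqrt t$.

Therefore, for an absolute constant $C_3$,

$$k\lesssim1+\omega\,\mathbf 1\{\omega\le C_3K\},\qquad \omega(K)\asymp\omega(2K)\asymp K. \tag{7}$$

Because $\alpha\le1$, both exponents in $\kappa$ lie in $[1-2/\rho,\,1/p]$. So $\kappa(sx^p)\ge\kappa(s)\min\{x,x^{2-p}\}$ for all $x>0$. With $x=\omega(t)/\omega(2K)$, this gives $\kappa(\Psi(t))\gtrsim\kappa(s)\omega(t)/K$ whenever $\omega(t)\le C_3K$. Thus (6) holds with $K=\lfloor c\kappa(s)\rfloor$, provided $\kappa_*$ is large enough.

On $Z$ we have $c\le\Phi\le CK$, so $\omega'(\Phi)\lesssim1$ and $\Psi(\Phi)\lesssim s$. Lemma 4 then bounds the noise by $C\sqrt m\min\{\|\nabla F\|,g(s)\}$. Assumptions 3 and 4 hold with

$$m=\max\big\{1,\lfloor c(\tau_1^2+\tau_2^2/g(s)^2)\rfloor\big\}\asymp\nu(s).$$

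Apply Lemma 5 with $J=\lfloor K/2\rfloor$. After $cmK$ queries, $F(\hat w)\ge\Psi(K)/2\gtrsim s$ with probability at least $3/4$. This proves the lower bound

$$c\,\kappa(s)\nu(s)\qquad\text{for every }s\in[C\epsilon,\Delta/2]. \tag{8}$$

**Step 3: hardness across levels.** Take $K=\lfloor c\kappa_*\rfloor\ge2$, $a_j^2=(1-1/K)^j$, $T=J+K$ and $s=\Delta/2$. Lemma 3(2) gives $\Phi\le CK\|\nabla\Phi\|^2$. So $\omega(t)=C\sqrt{Kt}$ satisfies (5). It has $k\lesssim K$, and hence satisfies (6). The noise is at most $C\sqrt m\|\nabla F\|$, so we may take $m=\max\{1,\lfloor c\tau_1^2\rfloor\}$.

Since $\sum_{j>J}a_j^2\ge4^{-J/K}A/2$, Lemma 5 gives

$$F(\hat w)\ge\frac\Delta4\big(4^{-J/K}/2\big)^{p/2}.$$

This exceeds $\epsilon$ for $J=\lfloor cK\log(\Delta/\epsilon)\rfloor$, and $J\ge2$ when $C_0$ is large. We obtain the lower bound

$$c\,\kappa_*(1+\tau_1^2)\log(\Delta/\epsilon). \tag{9}$$

**Step 4: comparison with $I$.** The product $\kappa(s)\nu(s)$ is a sum of four powers of $s$. A power with nonzero exponent contributes to $I$ at most a constant times its larger endpoint value. This is covered by (8) at $s=C\epsilon$ or $s=\Delta/2$.

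The two terms containing $\tau_2$ have negative exponents. A term with exponent zero therefore has coefficient at most $\kappa_*(1+\tau_1^2)$, and is covered by (9). This proves the theorem for $\rho>1$.

**Step 5: $\alpha=\rho=1$.** Use the chain and the function $\omega$ of Step 2, with

$$x=\frac{\omega}{C_3K},\qquad \Psi=s\sinh^2x,\qquad \theta=4\mu C_3K,\qquad K=\Big\lfloor\frac{cL_0}{\mu^2s}\Big\rfloor.$$

Lemma 4 and (5) give

$$\|\nabla F\|\ge2\mu s\sinh2x\ge2\mu F,\qquad \|\nabla^2F\|\le C\mu^2s\,k\cosh2x.$$

By (7), the Hessian bound is at most $C\mu^2sK\le L_0$ when $x\le1$. When $x>1$, it is at most $C\mu\|\nabla F\|\le L_1\|\nabla F\|$, because $L_1/(2\mu)=\kappa_*\ge C_0$. Near the minimizer, $F$ is a smooth function of $\Phi$.

On $Z$ we have $\theta\Psi'\lesssim\mu s$, so the choice $m\asymp\nu(s)$ is again admissible. Also $\Psi(K)\asymp\Psi(2K)\asymp s$.

Take $s=C\epsilon$. The extra hypothesis of the theorem ensures that $K\ge8$ and $I\le L_0\nu(\epsilon)/(\mu^2\epsilon)$. Lemma 5 now gives the lower bound $cmK\gtrsim I$. ∎

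## Appendix F: Proof of Theorem 3

Constants here depend on $L_0,L_1,\mu,\epsilon$. Write $H=\|\nabla F(w)\|$, and call $w$ *low* if $H\le L_0/L_1$.

A low point has gap at most $L_0/(2\mu L_1)$. By Lemma 1, each step $-\nabla F/(2\ell(H))$ gains a constant while $H>2\mu\epsilon$. So $O(1)$ further queries suffice once a low point is found. We interrupt the procedure below as soon as it queries one.

**Legs.** By Assumption 1, $\Lambda(w)=\log(L_0/L_1+H)$ is $L_1$-Lipschitz. At points that are not low, $\ell(H)\le2L_1H$, so

$$H/(8L_1)\le F-F^*\le H/(2\mu).$$

There $\Lambda=\log(F-F^*)+O(1)$. By Lemma 1, a normalized step of length $1/(4L_1)$ multiplies the gap by at most $1-\mu/(4L_1)$.

Hence there is a constant $n_0$ such that, for every integer $k\ge1$, an uninterrupted sequence of $n_0k$ normalized steps decreases $\Lambda$ by at least $k$. Call such a sequence a *leg*.

Fix $k$. Measure $\Lambda$ in units of $k$, and distance in units of $n_0k/(4L_1)$. A leg then moves at most $1$ and decreases $\Lambda$ by at least $1$. The function $\Lambda$ is $K$-Lipschitz with $K=n_0/4$.

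**The recursion.** Put $M=k^{1/3}$ and $\eta=1/(4M)$. The procedure $\mathcal A_j(w)$ returns a triple $v=(a,D,r)$. It runs $2^jr$ legs and guarantees $\Lambda(w)-\Lambda(w+2^ja)\ge2^jD$.

The procedure $\mathcal A_0$ runs one leg and returns its displacement, with $D=r=1$. The procedure $\mathcal A_{j+1}(w)$ is as follows.

1. Compute $v_1=(a_1,D_1,r_1)=\mathcal A_j(w)$.
2. If $r_1\ge1/M$ and $\Lambda(w)-\Lambda(w+2^{j+1}a_1)\ge2^{j+1}(D_1-\eta)$, return $(a_1,D_1-\eta,r_1/2)$.
3. Otherwise compute $v_2=\mathcal A_j(w+2^ja_1)$ and return $(v_1+v_2)/2$.

In step 2 we have $\eta\le r_1/4$. Induction therefore gives $\|a\|\le1$, $0<r\le1$ and $(1+r)/2\le D\le1$.

**The energy bound.** Let $\delta=\eta^2/(K+1)^2$. We claim that the output of $\mathcal A_j$ satisfies

$$\|v\|^2+j\delta(r-2/M)\le3. \tag{10}$$

This is clear for $j=0$. In the inductive step, $r$ is at most its mean over the recursive calls. It thus suffices to show that either $r\le2/M$, or $\|v\|^2$ is at least $\delta$ below its mean over those calls.

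In step 2, $\|v_1\|^2-\|v\|^2\ge3r_1^2/4\ge\delta$.

In step 3, $\|v\|^2$ is below its mean by exactly $\|v-v_1\|^2$. If $r_1<1/M$, then either $r\le2/M$ or $\|v-v_1\|>1/M\ge\sqrt\delta$. If $r_1\ge1/M$, the test failed, and the Lipschitz property gives

$$D-K\|a-a_1\|<D_1-\eta.$$

Hence $(K+1)\|v-v_1\|>\eta$. This proves (10).

**Cost.** At depth $k$, (10) gives $r\le2/M+3/(k\delta)=O(k^{-1/3})$. Each leg uses $O(k)$ queries and has $k$ ancestors in the recursion, each making at most one test.

A completed run of $\mathcal A_k$ therefore uses $O(k2^k\cdot k^{-1/3})$ queries. It decreases $\Lambda$ by at least $k2^{k-1}$ in the original units. An interrupted run uses $O(k2^k)$ queries.

Repeat $\mathcal A_k$ from its own endpoint until it is interrupted. The total available decrease of $\Lambda$ is at most $\log\Delta+O(1)$, so the cost is

$$O\big(k^{-1/3}\log\Delta+k2^k\big).$$

Choosing $k=\lceil\frac12\log_2\log\Delta\rceil$ completes the proof. ∎
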